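\documentclass[aps,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{propos}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ttr}{T_{\rm train}}
\newcommand{\Rtr}{R_{\rm train}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Which Product Ensembles Allow Out-of-Distribution Learning\\ of Low-Rank Quantum Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
What do noisy, biased or real product states reveal about a non-unitary quantum process? We study two channels of Kraus rank at most $r$ whose outputs are within average trace distance $\varepsilon$ on products of independent samples from a fixed single-qudit ensemble with full-rank mean. If the ensemble is informationally complete, however mixed or biased, the channels are within average trace distance $Cr\varepsilon^{\theta}$ on every input ensemble with the same mean state, entangled or not. The constants $C,\theta>0$ depend on the single-qudit ensemble but not on the number of qudits. Informational completeness is necessary for this bound. For incomplete pure-state ensembles we determine exactly when the failure is confined to few sites. In particular, $\varepsilon\le 1/\mathrm{poly}(r/\delta)$ on real product states, or on products of any three distinct pure qubit states, gives error $\delta$ on entangled inputs with the same mean, provided that $\mathrm{poly}(r/\delta)$ exceptional qubits are kept in training states. Two pure states never suffice for this, already at Kraus rank three. We also show that a polynomial loss in $r$ and an exponent $\theta<1$ are unavoidable. The guarantees are information-theoretic.
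\end{abstract}

\maketitle

\section{Introduction}

The states on which a quantum process is easiest to probe are rarely the states on which it will be used. A laboratory prepares product states, usually with some noise on every qubit and often with a preferred direction. The process is then applied to entangled states. Out-of-distribution generalization asks whether a model that is accurate on the first kind of input must be accurate on the second.

For unitaries, Caro \emph{et al.}~\cite{caro} showed that Haar-random product states are enough, a fact since used for dynamical simulation~\cite{gibbs}. Favre, Angrisani and Holmes~\cite{fah} extended the comparison to arbitrary ensembles and met three obstacles. Their bounds contain a bias term, which makes them vacuous for large tensor powers of a biased ensemble. For their Hilbert--Schmidt loss, a constant rate of local noise costs a factor exponential in the number of qubits. Finally, their method does not extend to channels, and they exhibit two channels of Kraus rank two that agree on all real product states and differ on complex ones. Their positive results beyond unitaries concern sparse Pauli channels trained on noiseless Haar ensembles, and they ask which broader classes allow polynomial or pointwise guarantees. For arbitrary channels, the guarantees of Refs.~\cite{hcp,chen} concern expectation values of given observables and not the output state.

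In this work we determine which product ensembles allow generalization for channels of low Kraus rank. This class contains sparse Pauli channels, mixtures of few arbitrary unitaries, and circuits of any depth that measure or discard logarithmically many qubits. We measure errors in trace distance and test on ensembles whose mean is dominated by the training mean. Some condition of the latter kind is unavoidable.

Our first main result is that every informationally complete single-site ensemble works, with a loss that is polynomial in the Kraus rank and independent of the number of sites (Theorem~\ref{thm:complete}). Bias is allowed, and so is depolarizing noise of any constant rate below one. A commutative special case is already substantial. For bit-flip channels the statement becomes the information-theoretic part of the theorem of De, Saks and Tang on noisy population recovery~\cite{dst}. Theorem~\ref{thm:complete} replaces sparsity in a fixed basis by low rank.

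Our second main result explains the failure of real states. The counterexample of Ref.~\cite{fah} acts on one qubit. We show that every low-rank counterexample is local in a similar sense: it disappears once a set of qubits, of size independent of the system size, is kept real (Theorem~\ref{thm:junta}). We characterize the pure-state ensembles with this property. For qubits they are those with at least three distinct states.

Population recovery was connected to Pauli channels by Flammia and O'Donnell~\cite{fo}, and O'Donnell and Sharma~\cite{os} included preparation and measurement noise. Our proof borrows the plan of Refs.~\cite{lz,dst}, which combines an approximate inverse with a cutoff, and the use of analytic continuation from Refs.~\cite{ms,psw,dos}. The inverse of Ref.~\cite{dst} enumerates subsets of the strings in the support. Low-rank channels have no such list, and the main new step is a replacement for it.

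\section{Background}

We consider $n$ sites of dimension $d\ge2$. A single-site ensemble $\cP$ is the law of a random state $\rho_x$, possibly mixed, with a classical label $x$. We assume throughout that its mean $\sigma=\E\rho_x$ is invertible; otherwise one restricts each site to the support of $\sigma$. Training inputs are drawn from $\cP^{\otimes n}$. We also write $\rho_x=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$ and $\sigma_n=\sigma^{\otimes n}$.

The target $\cE_A$ and the model $\cE_B$ are channels from the $n$ sites to a common finite-dimensional output, and $\Delta=\cE_A-\cE_B$. For an input ensemble $\cQ$, the trace risk and the Hilbert--Schmidt risk are
\begin{equation}
T_\cQ=\tfrac12\,\E_{\rho\sim\cQ}\|\Delta(\rho)\|_1,\qquad R_\cQ=\tfrac12\,\E_{\rho\sim\cQ}\|\Delta(\rho)\|_2^2 .
\end{equation}
We write $\Ttr$ and $\Rtr$ when $\cQ=\cP^{\otimes n}$. Testing states may include a reference system on which the channels act trivially.

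Ref.~\cite{fah} uses $R$. We always have $R_\cQ\le T_\cQ$. For pure inputs and channels of Kraus rank at most $r$, the operator $\Delta(\rho)$ has rank at most $2r$, so
\begin{equation}\label{eq:TR}
T_\cQ\le\sqrt{rR_\cQ}.
\end{equation}
For mixed inputs the two risks differ greatly, since highly mixed outputs are close in Hilbert--Schmidt norm even when they are perfectly distinguishable. It is the trace risk that determines how many examples are needed to tell two channels apart.

\section{Preliminaries}

\paragraph*{A single testing state.}
Let $\Phi$ be a purification of $\sigma_n$, and set
\begin{equation}
D=\tfrac12\|(\Delta\otimes\mathrm{id})(\Phi)\|_1 .
\end{equation}
For $\sigma=I/d$ this is the trace distance between the Choi states, studied as an average-case distance in Ref.~\cite{rosenthal}. We call $\cQ$ \emph{$\Lambda$-dominated} if the mean of its input marginal is at most $\Lambda\sigma_n$. Such ensembles satisfy (Lemma~\ref{lem:steer})
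\begin{equation}\label{eq:steer}
T_\cQ\le\Lambda D .
\end{equation}
For example, if $\sigma=I/d$, then globally Haar-random states and the uniform distribution on any orthonormal basis are $1$-dominated. Our task is therefore to bound $D$ by $\Ttr$.

\medskip
\paragraph*{Three properties of an ensemble.}
We say that $\cP$ is
\begin{itemize}
\item \emph{irreducible} if only scalars commute with every state in its support;
\item \emph{connected} if $F\rho=\rho F'$ for all $\rho$ in its support forces $F=F'$ to be a scalar;
\item \emph{informationally complete} if its support spans all $d\times d$ matrices.
\end{itemize}
Each property implies the one above it. A pure-state ensemble is connected unless its vectors lie in the union of two complementary nonzero subspaces, which need not be orthogonal (Lemma~\ref{lem:pure}).

\medskip
\paragraph*{Single-qubit example.}
For pure qubit states, the three properties and their consequences are as follows. In each row the condition is necessary and sufficient.
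\begin{center}
\begin{tabular}{l|l|l}
The support contains & Property & Generalization holds for\\ \hline
two distinct non-orthogonal states & irreducible & unitaries\\
three distinct states & connected & low-rank channels, outside few qubits\\
four non-coplanar Bloch points & complete & low-rank channels
\end{tabular}
\end{center}
Random real states belong to the second row and not to the third.

\section{Unitary Learning}

We begin with unitaries, where the first step of our method already removes the bias term.

\begin{thm}[Unitary guarantee]\label{thm:unitary}
If $\cP$ is irreducible, there is $\lambda<1$, depending only on $\cP$, such that any two unitary channels on any number of sites satisfy
\begin{equation}
D^2\le\frac{\Ttr}{1-\lambda^2}.
\end{equation}
If moreover $\cP$ is pure, then $R_\cQ\le\Lambda\Rtr/(1-\lambda^2)$ for every $\Lambda$-dominated pure-state ensemble $\cQ$. If $\cP$ is reducible, there are single-site unitaries with $\Ttr=0<D$.
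\end{thm}

See Appendix~\ref{app:apps} for the bounds, and Appendix~\ref{app:neg} for this and all later converses. The underlying contraction estimate is related to the low-degree approximation of Chen \emph{et al.}~\cite{chen} for biased qubit ensembles.

\section{Channel Learning}

\subsection{Noisy and biased product states}

\begin{thm}[Low-rank channel guarantee]\label{thm:complete}
Let $\cP$ be informationally complete. There are $C$ and $\theta\in(0,1]$, depending only on $\cP$, such that for all $n,r$ and all channels $\cE_A,\cE_B$ of Kraus rank at most $r$,
\begin{equation}\label{eq:main}
D\le C\,r\,\Ttr^{\,\theta}.
\end{equation}
Hence $T_\cQ\le C\Lambda r\,\Ttr^{\,\theta}$ for every $\Lambda$-dominated $\cQ$. If $\cP$ is not informationally complete, there are single-site channels with $\Ttr=0<D$.
\end{thm}

No locality, depth or unitality assumption is made on the channels. The ensemble may consist of Haar-random qubits depolarized at rate $0.99$, or of four mixed states clustered around $\ket0$. This is consistent with the purity penalty of Ref.~\cite{fah}, which concerns $R$. It shows that the exponential penalty comes from the loss function, while the noisy data retain the information. For pure $\cP$, Eq.~\eqref{eq:TR} also gives $R_\cQ\le C\Lambda r^2\Rtr^{\theta/2}$.

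To see the link with population recovery, let the two channels apply bit-flip strings drawn from distributions $p,q$ with at most $r$ atoms, and train on depolarized Pauli eigenstates. Then $D$ is the total variation distance between $p$ and $q$. The outputs can be prepared from the label and a copy of the string passed through a binary symmetric channel. Thus $\Ttr$ is at most the distance between the noisy versions of $p$ and $q$, and Eq.~\eqref{eq:main} gives the polynomial distinguishability established in Ref.~\cite{dst}.

The theorem yields a learning guarantee with a single copy of each output.

\begin{corol}[Learning from noisy examples]\label{cor:learn}
Let $\cP$ be a known, finite, informationally complete ensemble. Let the target belong to a known finite class $\mathcal C$ of channels of Kraus rank at most $r$, and let $\delta\in(0,1)$. Given $(2r/\delta)^{C}\log^3(2|\mathcal C|)$ independent examples $(x,\cE_A(\rho_x))$, a joint measurement returns, with probability at least $2/3$, a model in $\mathcal C$ with $D\le\delta$. Here $C$ depends only on $\cP$.
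\end{corol}

Thus polynomial-size circuits over a finite gate set that discard $O(\log n)$ qubits can be learned from polynomially many such examples. We make no claim about running time. The theorem also gives pointwise guarantees beyond Pauli channels, including coherent errors.

\begin{corol}[Pointwise guarantee]\label{cor:point}
Let $\cP$ be an informationally complete qubit ensemble with $\sigma=I/2$. If all Kraus operators of both channels lie in the span of the same $s$ Pauli strings, then $\frac12\|\Delta\|_\diamond\le Cs^2\Ttr^{\,\theta}$.
\end{corol}

\subsection{Real states and other incomplete ensembles}

For a set $S$ of sites, let $\Phi_{S^c}$ purify the mean state of the other sites, and define
\begin{equation}
D_S=\tfrac12\,\E_{x_S}\|(\Delta\otimes\mathrm{id})(\rho_{x_S}\otimes\Phi_{S^c})\|_1 .
\end{equation}
This interpolates between $D$ at $S=\emptyset$ and $\Ttr$ when $S$ contains every site. By Eq.~\eqref{eq:steer}, the risk is at most $\Lambda D_S$ if the sites in $S$ are drawn from $\cP$ and the others from any $\Lambda$-dominated ensemble.

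\begin{thm}[Few exceptional sites]\label{thm:junta}
Let $\cP$ be a pure-state ensemble.
\begin{enumerate}
\item If $\cP$ is connected, there is $C$, depending only on $\cP$, such that the following holds for all $n,r$ and $\delta\in(0,1)$. For any two channels of Kraus rank at most $r$ with $\Ttr\le(\delta/2r)^C$, there is a set $S$ with
\begin{equation}
|S|\le(2r/\delta)^C\qquad\text{and}\qquad D_S\le\delta .
\end{equation}
\item If $\cP$ is not connected, there are $c>0$ and, for every $n$, two channels of Kraus rank at most three with $\Ttr=0$ and $D_S\ge c$ for all $|S|\le n/2$.
\end{enumerate}
\end{thm}

In particular, low-rank channels that agree on real product states nearly agree on inputs that are real on $S$ and complex Haar-random across all remaining qubits. The set $S$ depends on the two channels. They may act in a complicated way on every site, so the theorem does not say that they are juntas. With enough symmetry no site can be exceptional, and then mixed ensembles are allowed as well.

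\begin{corol}[Translation-invariant channels]\label{cor:sym}
Let $\cP$ be connected, possibly mixed. Let two channels from $n$ sites to $n$ sites have Kraus rank at most $r$ and commute with the same transitive group of site permutations. Then $D\le Cr(\Ttr+n^{-1/2})^\theta$, where $C,\theta>0$ depend only on $\cP$.
\end{corol}

\subsection{No-go results}

The form of Eq.~\eqref{eq:main} cannot be improved beyond the values of the exponents.

\begin{propos}[Necessary losses]\label{prop:nogo}
Let $\cP$ be informationally complete. There are $a>0$ and $\theta_0<1$ such that the following hold for every $n$.
\begin{enumerate}
\item Two channels of Kraus rank $r=d^n$ have $\Ttr=r^{-a}$ and $T_\cQ=1$ for a $1$-dominated $\cQ$.
\item Two channels of Kraus rank at most two have $0<\Ttr\le2^{1-n}$ and $T_\cQ\ge\Ttr^{\,\theta_0}$ for a $1$-dominated $\cQ$.
\item For every projector $Q$, two isometric channels have $\Ttr\le\sqrt{2\Tr(Q\sigma_n)}$ and $T_\cQ\ge\E_{\rho\sim\cQ}\Tr(Q\rho)$ for all $\cQ$.
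\end{enumerate}
\end{propos}

The last item shows that testing states cannot put much weight where the training mean has little. Appendix~\ref{app:neg} also shows that noisy training requires a rank bound on both channels, and that $|S|$ in Theorem~\ref{thm:junta} may have to grow linearly with $r$.

\section{Discussion}

For product ensembles and dominated tests, generalization does not rest on unitarity, purity or the absence of bias. It rests on a small environment and on the linear span of the single-site ensemble. In the language of Ref.~\cite{fah}, expressivity is determined by the largest eigenvalue of the second moment. For unbiased pure-state ensembles, informational completeness says that the smallest eigenvalue is positive. Unitaries and low-rank channels are thus governed by opposite ends of the same spectrum.

Several questions remain. We have not optimized $\theta$, which our proof makes very small under strong noise. We do not know whether Theorem~\ref{thm:junta} extends to mixed ensembles. Finally, our argument uses ideal global measurements on the output, and it would be useful to identify classes for which they can be implemented efficiently.

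\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\begin{center}
\begin{tabular}{|c|l|c|}\hline
\textbf{Symbol} & \textbf{Name} & \textbf{Appendix}\\ \hline
$\tau(L)=\Tr(\sigma_nL)$ & Mean of an operator & \ref{app:prelim}\\
$\Pi_i$, $N$ & Projector off $\ket0$ at site $i$, degree & \ref{app:frame}\\
$F[c]$, $\tn c_z$ & Tensor polynomial, coefficient norm & \ref{app:frame}\\
$y$, $\omega_y$ & Blurred label, blurred state & \ref{app:prod}\\
$k_\omega$, $\cH$, $\cK$, $\Gamma$ & Weighted form, its Hilbert spaces, embedding & \ref{app:prod}\\
$\Theta_A$, $\iota$ & Action of a filter, largest influence & \ref{app:prod}\\ \hline
\end{tabular}
\end{center}

The proof runs as follows. Bounding $D$ reduces to bounding $\sum_a\pm|\tau(L_a)|^2$ for a few contractions $L_a$, given that $\sum_a\pm L_a\rho_xL_a^\dagger$ is small. Appendix~\ref{app:frame} constructs a linear map of polynomial cost that sends each $L_a$ to $\tau(L_a)I$, up to a small error and terms of high degree. Appendix~\ref{app:prod} realizes this map by a bounded filter on the training data and removes the high-degree terms with a projector. Appendix~\ref{app:apps} deduces the results of the main text.

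\section{Preliminaries}\label{app:prelim}

We write $\tau(L)=\Tr(\sigma_nL)$. Constants $C\ge1$ and $\theta\in(0,1]$ may change from line to line. They depend only on single-site data, and never on $n$ or on a rank. We use four classical facts.
\begin{enumerate}
\item[(F1)] \emph{Three circles, iterated.} Fix a connected open set $\Omega\subset\mathbb C$, a disc in $\Omega$ and a point $w\in\Omega$. There is $\theta>0$ such that every holomorphic $f$ with $\|f\|\le K$ on $\Omega$ and $\|f\|\le\eta\le K$ on the disc has $\|f(w)\|\le K^{1-\theta}\eta^\theta$.
\item[(F2)] \emph{Bernstein.} A polynomial of degree at most $k$ with norm at most $1$ on $[0,1]$ has norm at most $R^k$ on the open ellipse $\{\frac12+\frac14(w+w^{-1}):1\le|w|<R\}$.
\item[(F3)] \emph{Bonami}~\cite{odonnell}. A complex function of independent uniform signs satisfies $\|\varphi\|_4^2\le\sum_U3^{|U|}|\widehat\varphi(U)|^2$.
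\item[(F4)] \emph{Powers--St{\o}rmer}~\cite{ps}. For $A,B\ge0$, $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$.
\end{enumerate}
The first two hold for functions with values in a normed space, by applying linear functionals.

\begin{lemma}\label{lem:steer}
If $\cQ$ is $\Lambda$-dominated, then $T_\cQ\le\Lambda D$.
\end{lemma}
\begin{proof}
Purifying the testing states can only increase the risk. Each is then of the form $(I\otimes B)\ket\Phi$, with input marginal $\sigma_n^{1/2}(B^\dagger B)^{\mathsf T}\sigma_n^{1/2}$. Domination gives $\E B^\dagger B\le\Lambda I$. With $Z=(\Delta\otimes\mathrm{id})(\Phi)$, we get $\E\|BZB^\dagger\|_1\le\E\Tr(B^\dagger B|Z|)\le\Lambda\|Z\|_1$.
\end{proof}

\begin{lemma}\label{lem:pure}
A pure-state ensemble fails to be connected if and only if there is a matrix $P=P^2\notin\{0,I\}$ with $P\psi\in\{0,\psi\}$ for every vector $\psi$ in its support.
\end{lemma}
\begin{proof}
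Given $P$, take $(F,F')=(P,P^\dagger)$. Conversely, $F\psi\psi^\dagger=\psi\psi^\dagger F'$ makes every $\psi$ an eigenvector of $F$. These vectors span $\mathbb C^d$, so $F$ is diagonalizable. If $F$ is not scalar, let $P$ be one of its spectral idempotents. If $F=cI$, averaging gives $\sigma(F'-cI)=0$, so $F'=cI$.
\end{proof}

\section{General framework}\label{app:frame}

\subsection{Definitions and properties}

A \emph{pointed space} is a finite-dimensional Hilbert space with a distinguished unit vector $\ket0$. We put $\Pi=I-\ket0\bra0$. On its $n$th tensor power, $\ket0$ denotes $\ket0^{\otimes n}$ and $N=\sum_i\Pi_i$ is the \emph{degree}.

Let $J$ be a finite index set. For $\alpha\in(\{0\}\cup J)^n$, let $|\alpha|$ count the nonzero entries. Given single-site objects $F_0$ and $(F_j)_{j\in J}$, coefficients $c=(c_\alpha)$ and $z>0$, define
\[
F[c]=\sum_\alpha c_\alpha\,F_{\alpha_1}\otimes\dots\otimes F_{\alpha_n},\qquad \tn c_z^2=\sum_\alpha z^{-2|\alpha|}|c_\alpha|^2 .
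\]

\begin{lemma}[Tensor polynomials are bounded]\label{lem:op}
Let $F_0,F_j$ be linear maps between two pointed spaces, with
\[
F_0\ket0=\ket0,\quad \bra0F_0=\bra0,\quad\|F_0\Pi\|\le\lambda<1,\quad\bra0F_j\ket0=0,\quad\sum_{j\in J}\|F_j\|^2\le K^2 .
\]
Then $\|F[c]\|\le\tn c_z$ in operator norm whenever $z\le\sqrt{1-\lambda}/(9K)$. The maps may vary from site to site under the same bounds.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Splitting off the first site gives $F[c]=F_0\otimes F[c^{(0)}]+\sum_jF_j\otimes F[c^{(j)}]$. Put $a=\tn{c^{(0)}}_z$ and $b^2=z^{-2}\sum_j\tn{c^{(j)}}_z^2$, so that $\tn c_z^2=a^2+b^2$. The sum over $j$ has norm at most $h=Kzb$.

Decompose the first site into $\ket0$ and its complement. The four blocks of $F[c]$ have norms at most $a,h,h,\lambda a+h$. Hence $\|F[c]\|$ is at most the largest eigenvalue of the $2\times2$ matrix with these entries, which is at most
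\[
\max_{0\le t\le1}\big[a-(1-\lambda)at^2+3ht\big].
\]
If $a>b$, this is at most $a+b^2/(36a)$. If $a\le b$, it is at most $a+b/3$. In both cases it is at most $\sqrt{a^2+b^2}$.
\end{proof}

\subsection{Approximating the projection onto $\ket0$}

Fix a pointed space with orthonormal basis $\ket0,\dots,\ket q$. Let $e_0$ be the identity, and let $(e_j)_{j\in J}$ list the matrix units $\ket k\bra l$ with $(k,l)\ne(0,0)$. Write $e_\alpha=\bigotimes_ie_{\alpha_i}$.

\emph{Intuition.} Writing $\ket0\bra0=e[c]$ exactly needs a coefficient norm exponential in $n$. We show that polynomial cost is enough to imitate it on $m$ given vectors, if high-degree errors are discounted. We first prove the dual statement.

\begin{lemma}[Stability at low rank]\label{lem:stab}
Fix $\lambda,z\in(0,1)$. Let $X=\sum_{a=1}^m\ket{u_a}\bra{w_a}$ with $\|u_a\|\le1$ and $\|\lambda^{-N}w_a\|\le1$. If
\begin{equation}\label{eq:small}
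\sum_\alpha z^{2|\alpha|}|\Tr(e_\alpha X)|^2\le\eta^2\le1,
\end{equation}
then $|\bra0X\ket0|\le Cm^{3/2}\eta^\theta$, where $C,\theta$ depend only on $q,\lambda,z$.
\end{lemma}
\begin{proof}
\emph{Step 1: balancing the weights.} Let $\nu=\sqrt\lambda$ and replace $X$ by $\nu^NX\nu^{-N}$. This preserves $\bra0X\ket0$ and multiplies $\Tr(e_\alpha X)$ by a positive factor at most $\nu^{-|\alpha|}$. After replacing $z$ by $\nu z$, we may therefore assume Eq.~\eqref{eq:small} together with
\[
\|\nu^{-N}u_a\|\le1,\qquad\|\nu^{-N}w_a\|\le1 .
\]
Fix $\kappa>0$ with $\nu_1:=\nu\sqrt{1+\kappa}<1$.

\emph{Step 2: a random compression that does not increase rank.} For uniform $\xi\in\{\pm1\}^q$, define the single-site operator
\[
B_\xi=\ket0\bra0+\sum_{k=1}^q\xi_k\ket0\bra k+\sqrt\kappa\,\Pi .
\]
Then $B_\xi\ket0=\ket0$, and for $\zeta\in\mathbb C$,
\begin{equation}\label{eq:B}
\E_\xi\,B_\xi^\dagger\big(\ket0\bra0+\zeta\Pi\big)B_\xi=I+\kappa\zeta\Pi .
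\end{equation}
Use independent copies on the $n$ sites, and put $Y(\xi)=B_\xi XB_\xi^\dagger$. This operator has rank at most $m$. The polynomial $g(w)=\Tr(w^NX)$ thus satisfies, for $|\zeta|\le1$,
\begin{equation}\label{eq:g}
|g(1+\kappa\zeta)|=|\E\Tr(\zeta^NY)|\le\E\|Y\|_1\le\sqrt m\,\E\|Y\|_2 .
\end{equation}
We now bound $\|Y\|_*:=\E\|Y\|_2$.

\emph{Step 3: a smoothed version of $Y$ is small.} On single-site matrix-valued functions of $\xi$, let $\mathsf Pf=\E_\xi\bra0f(\xi)\ket0\cdot\ket0\bra0$. This is an orthogonal projection for the Hilbert norm $(\E\|f\|_2^2)^{1/2}$. Applied to one of $n$ sites, it is an average followed by a compression, so it also contracts $\|\cdot\|_*$. Hence
\[
\mathsf T_t=\big(\mathsf P+t(1-\mathsf P)\big)^{\otimes n}
\]
contracts $\|\cdot\|_*$ for $t\in[0,1]$.

For a single-site matrix $M$, Eq.~\eqref{eq:B} at $\zeta=0$ gives $\mathsf P(B_\xi MB_\xi^\dagger)=\Tr(M)\ket0\bra0$. Also $(1-\mathsf P)(B_\xi MB_\xi^\dagger)$ vanishes for $M=\ket0\bra0$. Expanding $M$ in matrix units gives
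\[
\big(\mathsf P+t(1-\mathsf P)\big)(B_\xi MB_\xi^\dagger)=\Tr(e_0M)\ket0\bra0+t\sum_{j\in J}\Tr(e_jM)f_j ,
\]
where the fixed functions $f_j$ are orthogonal to the constant function $\ket0\bra0$. For a constant $C_0$, the map $(c_0,(c_j))\mapsto c_0\ket0\bra0+C_0^{-1}\sum_jc_jf_j$ is a contraction of Hilbert spaces, and so is its tensor power. By Eq.~\eqref{eq:small},
\[
\|\mathsf T_tY\|_*\le\big(\E\|\mathsf T_tY\|_2^2\big)^{1/2}\le\eta\qquad\text{for complex }|t|\le z/C_0 .
\]

\emph{Step 4: removing the smoothing.} Let $X_k$ be the sum of the blocks of $X$ whose left and right degrees add up to $k$, and let $Y_k=B_\xi X_kB_\xi^\dagger$. Each matrix unit in $X_k$ equals $\ket0\bra0$ on all but at most $k$ sites. So $\mathsf T_tY_k$ is a polynomial of degree at most $k$ in $t$.

Equation~\eqref{eq:B} at $\zeta=1$ gives $\E B_\xi^\dagger B_\xi=(1+\kappa)^N$. The degree-$l$ parts of $u_a$ and $w_a$ have norm at most $\nu^l$. By Cauchy--Schwarz, $\|Y_k\|_*\le m(k+1)\nu_1^k$, and the same bound holds for $\mathsf T_tY_k$ on $[0,1]$.

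Choose $R>1$ with $R\nu_1<1$. Applying (F2) and summing over $k$ gives $\|\mathsf T_tY\|_*\le Cm$ on a fixed ellipse containing $[0,1]$. By Step 3 and (F1) at $t=1$, we obtain $\|Y\|_*\le Cm\eta^\theta$.

\emph{Step 5: evaluation at zero.} By Step 1, $|g|\le m$ on the disc $|w|<\nu^{-2}$. This disc contains $|w-1|\le\kappa$, where $|g|\le Cm^{3/2}\eta^\theta$ by Eq.~\eqref{eq:g}. A second use of (F1) bounds $g(0)=\bra0X\ket0$ as claimed.
\end{proof}

\begin{lemma}[Approximate projection]\label{lem:approx}
Fix $\lambda,z\in(0,1)$. For vectors $u_1,\dots,u_m$ of norm at most one and $\delta\in(0,1)$, there is $c$ with $\tn c_z\le(2m/\delta)^C$ and
\[
\big\|\lambda^N\big(e[c]-\ket0\bra0\big)u_a\big\|\le\delta\qquad\text{for all }a .
\]
Here $C$ depends only on $q,\lambda,z$.
\end{lemma}
\begin{proof}
Let $Gc=(\lambda^Ne[c]u_a)_{a\le m}$ and $b=(\langle0|u_a\rangle\ket0)_{a\le m}$. For $t\in(0,1]$, let $c$ minimize $\|b-Gc\|^2+t\tn c_z^2$. Write $V\le m$ for the minimum and $v=b-Gc$ for the residual. Stationarity says that $\langle v,Gc'\rangle=t\langle c,c'\rangle_z$ for all $c'$. Taking $c'=c$ gives $V=\langle v,b\rangle$.

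Set $X=m^{-1/2}\sum_a\ket{u_a}\bra{v_a}\lambda^N$. Since $\|v_a\|\le\sqrt m$, it has the form required in Lemma~\ref{lem:stab}. The functional $c'\mapsto\Tr(e[c']X)=m^{-1/2}\langle v,Gc'\rangle$ has norm $t\tn c_z/\sqrt m\le\sqrt t$ with respect to $\tn\cdot_z$. This is Eq.~\eqref{eq:small} with $\eta=\sqrt t$. Therefore
\[
V=\sqrt m\,\bra0X\ket0\le Cm^2t^{\theta/2}.
\]
Choose $t=(\delta^2/Cm^2)^{2/\theta}$. Then $\|v\|\le\delta$ and $\tn c_z\le\sqrt{m/t}$.
\end{proof}

\section{Product distributions}\label{app:prod}

\subsection{Blurred labels}

Partition the single-site labels into finitely many cells of positive probability, so that the conditional means $\bar\rho_u$ of the cells $u$ span the same space as the support of $\cP$. To do so, choose a basis of that space in the support, and take small disjoint neighbourhoods of its elements together with the remainder. Filters below depend on $x$ only through its cell.

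The \emph{blurred label} $y$ is the cell of $x$ with probability $1/2$, and otherwise the cell of an independent sample. Then
\[
\omega_y:=\E[\rho_x\mid y]=\tfrac12(\bar\rho_y+\sigma)
\]
is invertible, $\E\omega_y=\sigma$, and the $\omega_y$ span the same space as the support. Given $y$, every cell has positive probability and retains its conditional mean. On $n$ sites we blur independently and write $\omega_y=\bigotimes_i\omega_{y_i}$.

For a state $\omega$, define $k_\omega(L)=\Tr(L^\dagger\sqrt\omega L\sqrt\omega)=\|\omega^{1/4}L\omega^{1/4}\|_2^2$. H\"older's inequality gives $k_\omega(L)\le\|L\|_\infty^2$.

\begin{lemma}[Damping]\label{lem:damp}
The map $\omega\mapsto k_\omega(L)$ is concave. If $\cP$ is irreducible, there is $\lambda\in(0,1)$ such that $\E k_{\omega_y}(L)\le\lambda^2k_\sigma(L)$ for all single-site $L$ with $\Tr(\sigma L)=0$.
\end{lemma}
\emph{Remark.} Concavity is the Wigner--Yanase theorem. The treatment of equality follows the method of Ref.~\cite{jr}.
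\begin{proof}
For invertible $\omega$, an entrywise computation in its eigenbasis gives
\[
k_\omega(L)=\frac1\pi\int_0^\infty\min_X\Big[\Tr(X^\dagger\omega X)+t\Tr\big((L-X)\omega(L-X)^\dagger\big)\Big]\frac{dt}{t^{3/2}} .
\]
The unique minimizer is $X=\sum_s\frac t{t+s}L_s$, where $L=\sum_{s>0}L_s$ is the decomposition with $\omega L_s=sL_s\omega$. The bracket is linear in $\omega$, which proves concavity. Singular states follow by continuity.

Suppose that $\E k_{\omega_y}(L)=k_\sigma(L)$. Then the minimizer for $\sigma$ is also the minimizer for each $\omega_y$, for almost every $t$. Comparing poles and residues in $t$, the components $L_s$ are the same for all these states. So $\omega_yL_s=sL_s\omega_y$ for every $y$, and $L_s^\dagger L_s$ commutes with every $\omega_y$. It is therefore scalar, so a nonzero $L_s$ is invertible. Taking the trace of $\omega_y=sL_s\omega_yL_s^{-1}$ gives $s=1$. Thus $L=L_1$ commutes with every $\omega_y$ and is scalar. Compactness of the set $\{k_\sigma(L)=1,\ \Tr(\sigma L)=0\}$ finishes the proof.
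\end{proof}

From now on $\cP$ is irreducible and $\lambda$ is this constant. Let $\cH$ be the space of $d\times d$ matrices with squared norm $k_\sigma(L)$. Let $\cK$ be the space of matrix-valued functions $W(y)$ with squared norm $\E k_{\omega_y}(W(y))$. Both are pointed by $\ket0=I$, and
\[
\langle0|L\rangle=\Tr(\sigma L),\qquad\langle0|W\rangle=\E\Tr(\omega_yW(y)).
\]
Norms without a subscript refer to these spaces, their tensor powers, or operators between them. The embedding $\Gamma:\cH\to\cK$ as constant functions satisfies $\Gamma\ket0=\ket0$, $\bra0\Gamma=\bra0$ and $\|\Gamma\Pi\|\le\lambda$. Consequently, on $n$ sites,
\begin{equation}\label{eq:damp}
\|\Gamma^{\otimes n}L\|\le\|\lambda^NL\| .
\end{equation}

\subsection{Filters}

A \emph{filter} is a matrix-valued function $A(x,y)$. It defines a linear map $\Theta_A:\cH\to\cK$ by
\begin{equation}\label{eq:theta}
\Theta_A(L)(y)\,\omega_y=\E[A(x,y)L\rho_x\mid y].
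\end{equation}
We have $\Theta_I=\Gamma$ and $\langle0|\Theta_A(L)\rangle=\E\Tr(\rho_xAL)$. The same definition applies on $n$ sites, where $A\mapsto\Theta_A$ is linear and respects tensor products. We call $A$ \emph{centred} if $\E\Tr(\rho_xA)=0$, that is, if $\bra0\Theta_A\ket0=0$.

\begin{lemma}[Single-site simulation]\label{lem:sim}
Let $\cP$ be connected, and let $e$ be an operator on $\cH$ with $\bra0e\ket0=0$. There is a centred filter $A$ such that $R=\Theta_A-\Gamma e$ satisfies $R=\Pi R\Pi$. If $\cP$ is informationally complete, one can take $R=0$.
\end{lemma}
\begin{proof}
In the complete case, write $e(L)=\sum_ka_kLb_k$. The cell means span all matrices, so there are scalar functions $w_k$ with $\E[w_k(x,y)\rho_x\mid y]=b_k\omega_y$. Then $A=\sum_kw_ka_k$ gives $\Theta_A=\Gamma e$.

In the connected case, fix $y$ and consider the linear map $A(\cdot,y)\mapsto(\E[A\rho_x\mid y],\E[\rho_xA\mid y])$. Under the trace pairing, $(F,F')$ annihilates its range exactly when $\bar\rho_uF+F'\bar\rho_u=0$ for all cells $u$. By connectedness, $(F,F')$ is then a multiple of $(I,-I)$. So the range consists of all pairs with equal traces.

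Define $G$ by $\Tr(GL)=\Tr(\sigma e(L))$, and note that $\Tr G=\Tr(\sigma e(I))=0$. We may thus choose $A$ with
\[
\E[A\rho_x\mid y]=e(I)\omega_y,\qquad\E[\rho_xA\mid y]=G+\Tr(e(I)\omega_y)\,\sigma .
\]
The first identity gives $R\ket0=0$. Averaging the second gives $\E[\rho_xA]=G$, so $\bra0R=0$. In both cases $\bra0\Theta_A\ket0=\bra0e\ket0=0$.
\end{proof}

Put $\mu=\lambda^{1/3}$. For operators $L_1,\dots,L_m$ on $n$ sites, define the \emph{largest influence}
\[
\iota=\max_{a,i}\|\Pi_i\mu^NL_a\| .
\]

\begin{lemma}[A bounded filter]\label{lem:filter}
Let $\cP$ be connected, $\|L_a\|_\infty\le1$ and $\delta\in(0,1)$. There are $K\le(2m/\delta)^C$ and a filter $A$ on $n$ sites with $\|A(x,y)\|_\infty\le K^2/\delta$ everywhere and
\[
\|\Theta_A(L_a)-\tau(L_a)I\|\le2\delta+CK\iota\qquad\text{for all }a.
\]
If $\cP$ is informationally complete, the term containing $\iota$ can be omitted.
\end{lemma}
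\begin{proof}
Let $e_j$ be the matrix units on $\cH$ from Appendix~\ref{app:frame}. Let $A_j,R_j$ be given by Lemma~\ref{lem:sim} for $e_j$, and put $A_0=I$. Apply Lemma~\ref{lem:approx} to the vectors $L_a$, with $z=\min(z_1/2,z_2/\sqrt6)$ for single-site constants $z_1,z_2\in(0,1)$ chosen below. We obtain $c$ with $\tn c_z\le K:=(2m/\delta)^C$. By Eq.~\eqref{eq:damp},
\begin{equation}\label{eq:err1}
\|(\Gamma e)[c]L_a-\tau(L_a)I\|\le\delta .
\end{equation}

\emph{Step 1: replacing the ideal maps.} In the complete case, $\Theta_{A[c]}=(\Gamma e)[c]$. Otherwise we replace one site at a time, as in the invariance principle~\cite{moo}:
\[
\Theta_{A[c]}-(\Gamma e)[c]=\sum_{i=1}^n\ \sum_{\alpha:\alpha_i\ne0}c_\alpha\bigotimes_{l<i}\Theta_{A_{\alpha_l}}\otimes R_{\alpha_i}\otimes\bigotimes_{l>i}\Gamma e_{\alpha_l}.
\]
Write every single-site map as $F=\mu^\Pi\widetilde F\mu^\Pi$. Both families $(\widetilde\Theta_{A_j})$ and $(\widetilde{\Gamma e_j})$ have zeroth map $\widetilde\Gamma$, and $\|\widetilde\Gamma\Pi\|\le\lambda/\mu^2=\mu<1$. Lemma~\ref{lem:op} therefore applies to both, with a constant $z_1$.

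Since $R_j=\Pi R_j\Pi$, the $i$th term has the form $\mu^N\Pi_iM_i\Pi_i\mu^N$. Applying Lemma~\ref{lem:op} to the other $n-1$ sites, for each value of $\alpha_i$, gives
\[
\|M_i\|^2\le C\sum_{\alpha:\alpha_i\ne0}z_1^{-2|\alpha|}|c_\alpha|^2,\qquad\text{so}\qquad\sum_i\|M_i\|^2\le C\tn c_{z_1/2}^2\le CK^2 .
\]
A unit vector $W\in\cK^{\otimes n}$ has $\sum_i\|\Pi_i\mu^NW\|^2\le\max_kk\mu^{2k}\le C$. Pairing with $W$ and using Cauchy--Schwarz over $i$ yields
\begin{equation}\label{eq:err2}
\|(\Theta_{A[c]}-(\Gamma e)[c])L_a\|\le CK\iota .
\end{equation}

\emph{Step 2: making the filter bounded.} Write $A_j=H_{j1}+\mathrm iH_{j2}$ with Hermitian $H_{jk}$. These filters are centred too. Choose $z_2$ so that Lemma~\ref{lem:op} applies to $\Gamma$ and the maps $\Theta_{H_{jk}}$, and so that $z_2\sum_{j,k}\|H_{jk}(x,y)\|_\infty\le1$ everywhere. For independent uniform signs $v=(v_{ijk})$ and a function $\varphi(v)$, define
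\[
E_v=\bigotimes_{i=1}^n\Big(I+z_2\sum_{j,k}v_{ijk}H_{jk}(x_i,y_i)\Big),\qquad A^\varphi=\E_v[\varphi(v)E_v].
\]
We have $E_v\ge0$ and $\E_vE_v=I$, so Cauchy--Schwarz gives $\|A^\varphi\|_\infty\le\|\varphi\|_\infty$. Expanding $E_v$ shows that $A^\varphi$ is a tensor polynomial in the $H_{jk}$. Its coefficients are distinct Fourier coefficients of $\varphi$, each multiplied by $z_2$ raised to its degree. Lemma~\ref{lem:op} and Parseval's identity give $\|\Theta_{A^\varphi}\|\le\|\varphi\|_2$.

Now take
\[
\varphi(v)=\sum_\alpha c_\alpha z_2^{-|\alpha|}\prod_{i:\alpha_i\ne0}(v_{i\alpha_i1}+\mathrm iv_{i\alpha_i2}).
\]
Then $A^\varphi=A[c]$, and (F3) gives $\|\varphi\|_4\le\tn c_{z_2/\sqrt6}\le K$. Let $\varphi'$ equal $\varphi$ where $|\varphi|\le K^2/\delta$, and zero elsewhere. Then $\|\varphi-\varphi'\|_2\le\delta$. The filter $A=A^{\varphi'}$ is bounded by $K^2/\delta$ and satisfies $\|\Theta_A-\Theta_{A[c]}\|\le\delta$. Together with Eqs.~\eqref{eq:err1} and~\eqref{eq:err2}, this proves the lemma.
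\end{proof}

\subsection{The main estimate}

A small value of $k_\omega(W)$ does not make $W\sqrt\omega$ small. It does allow a projector to remove $W\sqrt\omega$ while nearly preserving $\omega$.

\begin{lemma}[Cutoff]\label{lem:cut}
For a state $\omega$ and matrices $W_1,\dots,W_m$, there is a projector $Q$ with
\[
\|(I-Q)\sqrt\omega\|_2^2+\sum_a\|QW_a\sqrt\omega\|_2^2\le\sum_ak_\omega(W_a)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $B=\sum_aW_a\omega W_a^\dagger$, and let $Q$ project onto the positive eigenspaces of $\omega-B$. The left side equals $\frac12(\Tr\omega+\Tr B-\|\omega-B\|_1)$. By (F4), this is at most $\Tr(\sqrt\omega\sqrt B)\le\|\sqrt\omega\sqrt B\|_1$. The block row with entries $\sqrt\omega W_a\sqrt\omega$ has the same nonzero singular values as $\sqrt\omega\sqrt B$. Its trace norm is at most $\sum_a\|\sqrt\omega W_a\sqrt\omega\|_1$. H\"older's inequality with exponents $(4,2,4)$ bounds each term by $k_\omega(W_a)^{1/2}$.
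\end{proof}

\begin{lemma}[Main estimate]\label{lem:core}
Let $\cP$ be connected, $\|L_a\|_\infty\le1$ and $s_a\in\{\pm1\}$ for $a\le m$. Put $\varepsilon=\E\|\sum_as_aL_a\rho_xL_a^\dagger\|_1$. Then
\[
\Big|\sum_as_a|\tau(L_a)|^2\Big|\le Cm^C(\varepsilon+\iota)^\theta .
\]
If $\cP$ is informationally complete, $\iota$ can be replaced by zero.
\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:filter}, and write $\Theta_A(L_a)=\tau(L_a)I+W_a$ with $\|W_a\|\le\delta':=2\delta+CK\iota$. For each $y$, apply Lemma~\ref{lem:cut} to $\omega_y$ and the $W_a(y)$. The resulting projectors satisfy
\begin{equation}\label{eq:cut}
\E\Big[\|(I-Q_y)\sqrt{\omega_y}\|_2^2+\sum_a\|Q_yW_a\sqrt{\omega_y}\|_2^2\Big]\le m\delta' .
\end{equation}
Consider
\[
\Xi=\E\Tr\Big[Q_yA(x,y)\sum_as_aL_a\rho_xL_a^\dagger\Big].
\]
Since the filter is bounded, $|\Xi|\le K^2\varepsilon/\delta$. Conditioning on $y$ and using Eq.~\eqref{eq:theta} gives instead
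\[
\Xi=\sum_as_a\,\E\Big[\tau(L_a)\Tr(\omega_yL_a^\dagger)-\tau(L_a)\Tr\big((I-Q_y)\omega_yL_a^\dagger\big)+\Tr\big(Q_yW_a\omega_yL_a^\dagger\big)\Big].
\]
The first term averages to $|\tau(L_a)|^2$. As $\|\sqrt{\omega_y}L_a^\dagger\|_2\le1$, Cauchy--Schwarz and Eq.~\eqref{eq:cut} bound the mean modulus of each of the other two by $\sqrt{m\delta'}$. Therefore
\[
\Big|\sum_as_a|\tau(L_a)|^2\Big|\le\frac{K^2\varepsilon}\delta+2m^{3/2}\sqrt{2\delta+CK\iota},\qquad K\le(2m/\delta)^{C_1}.
\]
If $0<\varepsilon+\iota<1$, take $\delta=(\varepsilon+\iota)^{1/(2C_1+2)}$, which makes the right side at most $Cm^C\sqrt\delta$. If $\varepsilon+\iota=0$, let $\delta\to0$. Otherwise use the trivial bound $m$.
\end{proof}

\section{Applications}\label{app:apps}

\subsection{Unitaries}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:unitary}]
Let $W=V^\dagger U$ be the relative unitary, so that $D^2=1-|\tau(W)|^2$. By concavity and Eq.~\eqref{eq:damp},
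\[
\E k_{\rho_x}(W)\le\E k_{\omega_y}(W)\le\|\lambda^NW\|^2\le|\tau(W)|^2+\lambda^2(1-|\tau(W)|^2).
\]
Thus $(1-\lambda^2)D^2\le1-\E k_{\rho_x}(W)=\frac12\E\|W\sqrt{\rho_x}W^\dagger-\sqrt{\rho_x}\|_2^2$. The last quantity is at most $\Ttr$ by (F4), and it equals $\Rtr$ for pure inputs. Finally, a pure testing state has loss $1-|\bra\psi W\ket\psi|^2\le\|(W-\tau(W))\psi\|^2$. Under domination, the mean of this is at most $\Lambda D^2$.
\end{proof}

\subsection{Complete ensembles and symmetric channels}

List $r$ Kraus operators of each channel as $K_1,\dots,K_{2r}$, padding with zeros if needed. Then $\Delta(\rho)=\sum_as_aK_a\rho K_a^\dagger$ with signs $s_a$. Define the influence of site $i$ by
\[
\mathrm{Inf}_i=\sum_{a,b}\|\Pi_i\mu^N(K_b^\dagger K_a)\|^2 .
\]
Since each $K_b^\dagger K_a$ is a contraction and $k\mu^{2k}$ is bounded,
\begin{equation}\label{eq:total}
\sum_i\mathrm{Inf}_i\le Cr^2 .
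\end{equation}

\begin{lemma}\label{lem:chan}
If $\cP$ is connected, then $D\le Cr\big(\Ttr+\max_i\mathrm{Inf}_i^{1/2}\big)^\theta$. If $\cP$ is informationally complete, the influence term can be omitted.
\end{lemma}
\emph{Remark.} The second statement is the bound in Theorem~\ref{thm:complete}.
\begin{proof}
The operator $Z=(\Delta\otimes\mathrm{id})(\Phi)$ has rank at most $2r$. Hence
\[
4D^2\le2r\|Z\|_2^2=2r\sum_bs_b\sum_as_a|\tau(K_b^\dagger K_a)|^2 .
\]
For each $b$, apply Lemma~\ref{lem:core} to $L_a=K_b^\dagger K_a$. Here $\varepsilon=\E\|K_b^\dagger\Delta(\rho_x)K_b\|_1\le2\Ttr$. This gives the claim with $r^C$ in place of $r$. Since $D\le1$, we have $D\le D^{1/C}$, which reduces the power of $r$ to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
An example is one copy of the state $\E[\ket x\bra x\otimes\cE_A(\rho_x)]$. The trace distance between these states for two channels equals $\Ttr$. We use the following consequence of Ref.~\cite[Theorem 1.5]{bo}. If an unknown state is one of $M$ known states, then $O(\varepsilon^{-3}\log^3(2M))$ copies suffice to select, with probability at least $2/3$, one within trace distance $\varepsilon$ of it. Take $\varepsilon=\frac13(\delta/Cr)^{1/\theta}$ and apply Eq.~\eqref{eq:main}.
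\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Both Kraus ranks are at most $s$. Write $\Delta(\rho)=\sum_{P,P'}\chi_{PP'}P\rho P'$ over the $s$ strings. The vectors $(P\otimes I)\ket\Phi$ are orthonormal, so $\|\chi\|_1=2D$. Diagonalizing $\chi$ gives $\Delta(\rho)=\sum_k\chi_kM_k\rho M_k^\dagger$ with $\|M_k\|_\infty\le\sqrt s$. Thus $\frac12\|\Delta\|_\diamond\le sD$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Conjugating the Kraus operators of either channel by a permutation in the group gives another Kraus list of the same channel. The two lists differ by a unitary mixing matrix, which leaves each $\mathrm{Inf}_i$ unchanged. By transitivity all influences are equal, and Eq.~\eqref{eq:total} bounds them by $Cr^2/n$. Apply Lemma~\ref{lem:chan} and use $D\le D^{1/2}$.
\end{proof}

\subsection{Exceptional sites}

We fix the influential sites in training states and apply Lemma~\ref{lem:chan} to the others. Fixing some sites could raise the influence of another. We exclude this by hypercontractivity, as in Friedgut's theorem~\cite{friedgut}.

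\begin{lemma}\label{lem:hyper}
There is $p>2$, depending only on $\cP$, such that $(\E|\Tr(\rho_xL)|^p)^{1/p}\le\|\mu^NL\|$ on any number of sites. The same holds if $L$ has coefficients in a Hilbert space.
\end{lemma}
\begin{proof}
On one site, homogeneity and continuity let us take $L=I+L'$ with $\Tr(\sigma L')=0$. Put $b=\|L'\|$ and $f=\Tr(\rho_xL')$. Then $\E f=0$ and $|f|\le Cb$. Cauchy--Schwarz and Lemma~\ref{lem:damp} give $\E|f|^2\le\E k_{\rho_x}(L')\le\lambda^2b^2$. We must show that $\E|1+f|^p\le(1+\mu^2b^2)^{p/2}$.

For $b\le1$, Taylor's theorem gives
\[
\E|1+f|^p\le1+\tfrac p2(p-1)(1+C)^{p-2}\lambda^2b^2 .
\]
For $b\ge1$,
\[
\E|1+f|^p\le(1+Cb)^{p-2}(1+\lambda^2b^2)\le\Big(\frac{1+C}\mu\Big)^{p-2}\frac{1+\lambda^2}{1+\mu^2}\,(1+\mu^2b^2)^{p/2}.
\]
Since $\lambda<\mu$, both bounds suffice for $p$ close enough to $2$. Minkowski's inequality $\|\sum_k|f_k|^2\|_{p/2}\le\sum_k\|f_k\|_p^2$ gives the extension to Hilbert-space coefficients, and then the extension to $n$ sites by induction.
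\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}, part 1]
For $t>0$, let $S=\{i:\mathrm{Inf}_i>t\}$. By Eq.~\eqref{eq:total}, $|S|\le Cr^2/t$. Fixing the pure input $\psi_{x_S}$ on $S$ gives two channels on $S^c$ with Kraus operators $K_a(\ket{\psi_{x_S}}\otimes I)$. They have Kraus rank at most $r$, and their training risk averages to $\Ttr$ over $x_S$.

Let $\mathrm{Inf}_i(x_S)$ denote their influences. These are computed from the operators $\bra{\psi_{x_S}}K_b^\dagger K_a\ket{\psi_{x_S}}$. Lemma~\ref{lem:hyper} on the sites in $S$ gives $\E\,\mathrm{Inf}_i(x_S)^{p/2}\le\mathrm{Inf}_i^{p/2}$ for $i\notin S$. Therefore
\[
\E\max_{i\notin S}\mathrm{Inf}_i(x_S)^{1/2}\le\Big(\sum_{i\notin S}\mathrm{Inf}_i^{p/2}\Big)^{1/p}\le\big(Cr^2t^{p/2-1}\big)^{1/p}.
\]
Lemma~\ref{lem:chan} and Jensen's inequality now give
\[
D_S\le Cr\Big(\Ttr+\big(Cr^2t^{p/2-1}\big)^{1/p}\Big)^\theta .
\]
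This is at most $\delta$ when $t$ and $\Ttr$ are at most a sufficiently large constant power of $\delta/2r$. Taking $t$ equal to that power gives the bound on $|S|$.
\end{proof}

\section{Negative results}\label{app:neg}

\subsection{Necessity of the three properties}

\begin{proof}[Converse in Theorem~\ref{thm:unitary}]
If $\cP$ is reducible, a nontrivial orthogonal projector $P$ commutes with its support. The unitaries $I$ and $I-2P$ agree on the support. They define different channels, so $D>0$ because $\sigma$ is invertible.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:complete}]
There is a Hermitian $H\ne0$ with $\|H\|_\infty\le1$ and $\Tr(H\rho)=0$ on the support. Let both channels measure $\{(I\pm H)/2\}$, one reporting the outcome and the other its opposite. Then $\Delta(\rho)=\Tr(H\rho)(\ket0\bra0-\ket1\bra1)$, so $\Ttr=0<D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}, part 2]
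Take $P$ from Lemma~\ref{lem:pure}. The probability $p$ that $P\psi=\psi$ lies in $(0,1)$, since $\sigma$ is invertible. Put $\phi=n^{-1/2}$ and
\[
g=I+(e^{\mathrm i\phi}-1)P,\qquad G=g^{\otimes n}.
\]
The operator $G$ need not be unitary, but it multiplies each training vector by a phase. Let $Q$ be the spectral projector of $GG^\dagger$ for $[0,M]$, with a constant $M$ chosen below. Define
\[
K_1=\frac Q{\sqrt{1+M}},\qquad K_2=\frac{QG}{\sqrt{1+M}},\qquad K_0=\big(I-K_1^\dagger K_1-K_2^\dagger K_2\big)^{1/2}.
\]
Let $\cE_A(\rho)=\sum_{a=0}^2K_a\rho K_a^\dagger\otimes\ket a\bra a$, and let $\cE_B$ be the same channel with flags $1$ and $2$ exchanged. Both have Kraus rank at most three, and $\Ttr=0$.

Fix $|S|\le n/2$ and $x_S$, and let $\Psi=\psi_{x_S}\otimes\Phi_{S^c}$. Its input marginal is a product of states $\varrho$, each of which is $\sigma$ or lies in the support. Each has $\Tr(\varrho g^\dagger g)=1$, so $\|G\Psi\|=1$. Also
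\[
|\bra\Psi G\ket\Psi|^2=\big(1-2p(1-p)(1-\cos\phi)\big)^{n-|S|}\le e^{-p(1-p)/3}.
\]
Thus the pure states $\Psi$ and $G\Psi$ are a constant trace distance apart.

The terms of first order in $\phi$ in $gg^\dagger$ and $(g^\dagger g)^2$ are multiples of $P-P^\dagger$. They have zero mean in $\varrho$, because $\Tr(\varrho P)$ is real. Hence $\bra\Psi GG^\dagger\ket\Psi$ and $\bra\Psi(G^\dagger G)^2\ket\Psi$ are at most $(1+O(1/n))^n\le C$. Since $I-Q\le GG^\dagger/M$,
\[
\|(I-Q)\Psi\|^2\le C/M,\qquad\|(I-Q)G\Psi\|^2\le C/M .
\]
For a large constant $M$, the operators $K_1\Psi\Psi^\dagger K_1^\dagger$ and $K_2\Psi\Psi^\dagger K_2^\dagger$ therefore differ in trace norm by at least a constant $c>0$, independent of $n$, $S$ and $x_S$. This gives $D_S\ge c$.
\end{proof}

\subsection{Necessity of the losses}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_{jj}$.

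(1) Let $Z$ be a nonscalar diagonal matrix of signs. Both channels measure all sites in the eigenbasis and discard them. One outputs the value of $Z^{\otimes n}$ and the other its opposite. Their Kraus rank is $d^n$. We have $\Ttr=c^n$ with $c=\E|\Tr(Z\rho_x)|$. Completeness gives $c>0$, and also $c<1$, since $c=1$ would make every state commute with $Z$. On basis states sampled from $\sigma_n$, the risk is one.

(2) Let $P_0=\ket{0^n}\bra{0^n}$ and $P_1=\ket{1^n}\bra{1^n}$. The two channels have Kraus operators $I-P_0-P_1$ and $P_0\pm P_1$. The loss on $\rho$ is $2|\bra{0^n}\rho\ket{1^n}|$, so $\Ttr=2c_1^n$ with $c_1=\E|\bra0\rho_x\ket1|$. Test on products of the vectors $\sum_j\sqrt{\sigma_{jj}}e^{\mathrm i\phi_j}\ket j$ with independent uniform phases. Their mean is $\sigma_n$, and $T_\cQ=2c_2^n$ with $c_2=\sqrt{\sigma_{00}\sigma_{11}}\le1/2$.

Positivity of $\rho_x$ and Cauchy--Schwarz give $c_1\le c_2$. Equality would make the first two diagonal entries of $\rho_x$ proportional almost surely. Completeness excludes this, and it also excludes $c_1=0$. Take $\theta_0=\log c_2/\log c_1<1$.

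(3) Use the isometries $I\otimes\ket0$ and $(I-Q)\otimes\ket0+Q\otimes\ket1$. By Lemma~\ref{lem:steer}, $\Ttr\le D=[1-(1-\tau(Q))^2]^{1/2}\le\sqrt{2\tau(Q)}$. Measuring the flag gives the lower bound on $T_\cQ$.
\end{proof}

\emph{Remark (both ranks matter).} Train on Haar-random qubits depolarized at a fixed rate in $(0,1)$. Compare the identity with a uniformly random Pauli error of weight one, which has Kraus rank $3n$. Their Choi states are orthogonal, so $D=1$. In the eigenbasis of $\rho_x$ both outputs are diagonal. Their likelihood ratio is an average of $n$ independent bounded variables of mean one, so $\Ttr=O(n^{-1/2})$.

\emph{Remark (size of the exceptional set).} Train on random real qubit states. Let both channels choose a site $j$ uniformly among $k$ fixed sites and report $j$ in a flag. On that site, one applies $I$ or $Y$ and the other applies $X$ or $Z$, with equal probabilities, as in the counterexample of Ref.~\cite{fah}. The Kraus rank is $2k$ and $\Ttr=0$. For $j\notin S$ the two outputs are orthogonal, so $D_S\ge1-|S|/k$.

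\end{document}
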